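\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsfonts,amsmath,amssymb,cite}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\def\rbb{\mathbb{R}}
\def\half{\tfrac{1}{2}}
\def\cE{\mathcal{E}}
\def\cD{\mathcal{D}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{\LARGE \bf Direct Coupling Coherent Quantum Observers\\ for Arbitrary Closed Linear Quantum Plants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
This paper shows that every linear output of every closed linear quantum plant, including the full vector of non-commuting plant variables, can be estimated in a time averaged sense by a direct coupling observer. The observer has a positive definite Hamiltonian. Its integrated error, and its back-action on any given finite time interval, can both be made arbitrarily small, and its order is the least for which this is possible. If the free motion of the plant is bounded, an indefinite observer of twice the order keeps the back-action small for all time. We also give necessary and sufficient conditions for the output to be estimated with no disturbance, or with uniformly small disturbance. One mode examples illustrate the results.
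\end{abstract}

\section{Introduction}
A coherent quantum observer is a quantum system which is connected to a quantum plant, with no intervening measurement, so that its variables follow those of the plant. In \cite{MJ12,VP13}, the observer is driven by an output field of the plant. In \cite{P14}, Petersen instead joined two closed linear quantum systems by a coupling Hamiltonian and asked for convergence of time averages. The main result there, \cite[Theorem 2]{P14}, gives an observer with a positive definite Hamiltonian under two assumptions: the plant Hamiltonian is zero, and only one quadrature of each mode is estimated.

These assumptions have since been relaxed. Petersen and Huntington \cite{PH16} allow certain non-zero plant Hamiltonians, provided that the estimated variables are commuting constants of the motion. They also lower the observer order to the number of these variables, rounded up to an even number. The paper \cite{P17} treats a sinusoidal output of a particular two mode plant. In all of \cite{P14,PH16,P17}, the values of the plant output at any two times commute. That is, the output is a quantum non-demolition (QND) variable; see \cite{CTDSZ80,TC12}, and \cite{DLZ26} for recent work on open systems. Vladimirov and Petersen \cite{VP18} do not make this assumption. They minimize a discounted mean square error with a penalty on the coupling, derive necessary conditions for optimality, and study a class of full order observers with autonomous error dynamics.

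In this paper, we remove both assumptions of \cite[Theorem 2]{P14} and put none in their place. For any closed linear plant and any linear output, Theorem \ref{T1} gives a positive definite observer whose integrated error and finite horizon back-action are as small as desired. Its order is that of \cite{PH16}, and we prove that this order is minimal. Theorem \ref{T2} uses indefinite observers to obtain either a back-action bound valid for all time, or exponential convergence without averaging. Theorem \ref{T3} determines exactly which outputs can be estimated with zero, or uniformly small, disturbance of the output. The results are consistent with the uncertainty principle because small back-action and small integrated error force a large instantaneous error; see Remark \ref{R3}.

\section{Quantum Linear Systems}
As in \cite{JNP08,P14}, a closed linear quantum system has a vector $x$ of $n$ self-adjoint variables, $n$ even, with
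\begin{gather*}
[x_j(0),x_k(0)]=2i\Theta_{jk},\\
\Theta=\diag(J,\ldots,J),\quad
J=\begin{bmatrix}0&1\\-1&0\end{bmatrix}.
\end{gather*}
Note that $\Theta^T=\Theta^{-1}=-\Theta$. A Hamiltonian $\half x^TRx$, with $R$ real and symmetric, generates the dynamics $\dot x=Ax$ where $A=2\Theta R$. Consequently
\begin{equation}\label{symp}
A\Theta+\Theta A^T=0,\qquad e^{At}\Theta e^{A^Tt}=\Theta .
\end{equation}

For a vector of operators $u=Ux(0)$ with $U$ real, we write $\|u\|$ for the spectral norm $\|U\|$. Limits and bounds for such vectors refer to this norm. In a quantum state with $\Sigma={\rm Re}\langle x(0)x(0)^T\rangle$, each component of $u$ has mean square at most $\|\Sigma\|\|u\|^2$.

All coefficient matrices below are \emph{exponential polynomials}, that is, finite sums $f(t)=\sum_\lambda Q_\lambda(t)e^{\lambda t}$ with matrix polynomials $Q_\lambda$. We write $f_-$ for the sum of the terms with ${\rm Re}\,\lambda<0$. We call $f$ a \emph{trigonometric sum} if every term has ${\rm Re}\,\lambda=0$ and constant $Q_\lambda$. We say that $f$ has \emph{zero mean} if $\frac1T\int_0^Tf(t)dt\to0$ as $T\to\infty$. The following elementary facts will be used repeatedly.

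\begin{lemma}\label{L1}
Let $f$ be an exponential polynomial.

(a) $f$ is bounded on $[0,\infty)$ if and only if $f-f_-$ is a trigonometric sum. In that case,
\[
\sup_{t\in\rbb}\|f(t)-f_-(t)\|=\limsup_{t\to\infty}\|f(t)\|.
\]

(b) $f$ has zero mean if and only if $\int_0^tf$ is bounded on $[0,\infty)$. This holds if and only if $f-f_-$ is a trigonometric sum with no constant term.
\end{lemma}

\begin{proof}
If $g$ is a trigonometric sum, simultaneous Diophantine approximation gives $t_j\to\infty$ with $g(t+t_j)\to g(t)$ for all $t$. Hence $\sup_\rbb\|g\|=\limsup_{t\to\infty}\|g(t)\|$. For $f\neq0$, collecting the dominant terms gives $f(t)=t^le^{\sigma t}(g(t)+o(1))$ with a non-zero trigonometric sum $g$. If $\sigma>0$, or if $\sigma=0$ and $l\geq1$, then $f(t)/t$ does not tend to zero. In the remaining cases, $f-f_-$ is a trigonometric sum. This proves (a), and shows that an exponential polynomial which is $o(t)$ is bounded. Part (b) follows on applying these facts to $\int_0^tf$, since integration preserves the degree of $Q_\lambda$ for $\lambda\ne0$ and raises that of a non-zero $Q_0$ by one.
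\end{proof}

\section{Direct Coupling Coherent Quantum Observers}
The plant is the closed linear quantum system
\begin{equation}\label{plant}
\dot x_p=A_px_p,\quad z_p=C_px_p,\quad A_p=2\Theta_1R_p .
\end{equation}
Here $R_p\in\rbb^{n_p\times n_p}$ is any symmetric matrix and $C_p\in\rbb^{m_p\times n_p}$ is any non-zero matrix. We put
\[
r=\rank C_p,\qquad \bar r=2\lceil r/2\rceil .
\]
An observer of order $n_o$ has variables $x_o$, output $z_o=C_ox_o$ and Hamiltonian $\half x_o^TR_ox_o$, with $R_o$ symmetric. It is attached to the plant by the coupling Hamiltonian $x_p^TR_cx_o$. The augmented vector $x_a=[x_p^T~x_o^T]^T$ has commutation matrix $\Theta=\diag(\Theta_1,\Theta_2)$ and satisfies
\begin{equation}\label{aug}
\dot x_a=A_ax_a,\quad A_a=2\Theta R_a,\quad
R_a=\begin{bmatrix}R_p&R_c\\R_c^T&R_o\end{bmatrix}.
\end{equation}
From now on, $x_p(t)$ and $z_p(t)$ refer to this coupled system.

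\begin{definition}[\cite{P14}]\label{D1}
The triple $(R_o,R_c,C_o)$ is a \emph{direct coupled linear quantum observer}, or briefly an \emph{observer}, for the plant (\ref{plant}) if the error $\tilde z=z_o-z_p$ has zero mean.
\end{definition}

We measure the effect of the observer on the plant by the \emph{back-action}
\[
b(t)=x_p(t)-e^{A_pt}x_p(0).
\]
The \emph{integrated error} and the \emph{output disturbance} are
\[
\cE=\sup_{0\le s\le t}\Big\|\int_s^t\tilde z(t')dt'\Big\|,\qquad
\cD=\sup_{t\ge0}\|C_pb(t)\|.
\]
An observer is \emph{non-disturbing} if $\cD=0$. With $\Phi(t)=e^{A_at}$, the coefficient matrices of $\tilde z$ and $b$ are
\begin{equation}\label{EB}
\begin{split}
E(t)&=[-C_p~~C_o]\Phi(t),\\
B(t)&=[I~~0]\Phi(t)-[e^{A_pt}~~0].
\end{split}
\end{equation}
Finally, we define
\begin{equation}\label{K}
K(t)=C_pe^{A_pt}\Theta_1C_p^T .
\end{equation}
For the uncoupled plant, $2iK(t)$ is the matrix of commutators between the outputs at times $t$ and $0$. Thus the QND condition is $K\equiv0$. By (\ref{symp}),
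\begin{equation}\label{Ksym}
K(-t)=-K(t)^T .
\end{equation}

\begin{remark}\label{R1}
By Lemma \ref{L1}, Definition \ref{D1} says that $\cE<\infty$. This alone can be uninformative. For instance, if $R_a>0$ then $z_p$ and $z_o$ both have zero mean. We will therefore ask for $\cE$ and the back-action to be small. The averages of $z_o$ and $z_p$ over any window of length $h$ differ by at most $\cE/h$, so a small $\cE$ means that short moving averages of $z_o$ follow those of $z_p$, as in \cite{P17}.
\end{remark}

\section{Constructing an Observer for an Arbitrary Plant}\label{sec:con}
Following Luenberger \cite{L64}, we arrange for an error vector $x_o-Xx_p$ to evolve autonomously; special cases of this idea appear in \cite{PH16,P17,VP18}. To make it work for every plant, we write the total Hamiltonian as a function of this vector plus a function of the variables which commute with it.

Take any $X\in\rbb^{n_o\times n_p}$ and $C_o$ with $C_oX=C_p$, and any symmetric $N\in\rbb^{n_o\times n_o}$. Define
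\begin{equation}\label{design}
\begin{aligned}
L&=-\Theta_1X^T\Theta_2,& M&=R_p-X^TNX,\\
R_c&=ML-X^TN,& R_o&=N+L^TML .
\end{aligned}
\end{equation}
Let $Y=[I~~L]$ and $W=[-X~~I]$. Multiplying out gives
\[
R_a=Y^TMY+W^TNW .
\]
In particular, the upper left block of the right hand side is the given matrix $R_p$. Since $L\Theta_2=\Theta_1X^T$ and $\Theta_2L^T=X\Theta_1$, we also have
\begin{gather*}
Y\Theta W^T=0,\qquad Y\Theta Y^T=(I+LX)\Theta_1,\\
W\Theta W^T=\Theta_w:=\Theta_2+X\Theta_1X^T .
\end{gather*}
Hence, by (\ref{aug}), the vectors $y=Yx_a$ and $w=Wx_a$ satisfy
\begin{equation}\label{split}
\dot y=A_yy,\qquad \dot w=2\Theta_wNw,\qquad \tilde z=C_ow,
\end{equation}
where $A_y=2(I+LX)\Theta_1M$.

Suppose for the moment that $K\equiv0$ and that the rows of $X$ lie in the row space of $C_p$. From (\ref{design}),
\[
\Theta_1R_c=-\half A_p\Theta_1X^T\Theta_2-\Theta_1X^TN(I+XL).
\]
Since $K$ and $\dot K$ vanish, $C_pe^{A_pt}\Theta_1R_c\equiv0$. Variation of constants then gives
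\begin{equation}\label{qnd}
C_pb(t)=2\int_0^tC_pe^{A_p(t-s)}\Theta_1R_cx_o(s)ds=0 .
\end{equation}
Thus a QND output is left undisturbed.

We now return to a general plant and choose $X$ and $N$. For an integer $k\geq r$, let $C\in\rbb^{k\times n_p}$ have as its first $r$ rows an orthonormal basis of the row space of $C_p$, with any other rows zero. With $D=C_pC^T$, we have
\begin{equation}\label{factor}
C_p=DC,\qquad \|C\|=1,\qquad \|D\|=\|C_p\| .
\end{equation}
Take $n_o=k=\bar r$, $0<\epsilon\le\half$, and
\begin{equation}\label{choice1}
X=\epsilon C,\qquad N=\epsilon^{-3/2}I,\qquad C_o=\epsilon^{-1}D .
\end{equation}
The matrix $\Theta_w$ is skew-symmetric and lies within $\epsilon^2$ of the orthogonal matrix $\Theta_2$. Hence it is invertible, with $\|\Theta_w^{-1}\|\le(1-\epsilon^2)^{-1}$, and $e^{2\Theta_wNt}$ is orthogonal. In particular, $\|w(t)\|=\|W\|=\sqrt{1+\epsilon^2}$. Integrating (\ref{split}) gives
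\[
\int_s^t\tilde z(t')dt'=\frac{\sqrt\epsilon}{2}D\Theta_w^{-1}\big(w(t)-w(s)\big).
\]
Therefore
\begin{equation}\label{E1}
\cE\le\frac{\sqrt{1+\epsilon^2}}{1-\epsilon^2}\|C_p\|\sqrt\epsilon\le2\|C_p\|\sqrt\epsilon .
\end{equation}

Next, $\|L\|=\|X\|=\epsilon$ and $M=R_p-\sqrt\epsilon\,C^TC$. It follows that $R_o=\epsilon^{-3/2}I+L^TML>0$ for small $\epsilon$, and that $A_y\to A_p$ as $\epsilon\to0$. Since $y=(I+LX)x_p+Lw$,
\[
x_p(t)=(I+LX)^{-1}\big(e^{A_yt}y(0)-Lw(t)\big),
\]
where $y(0)=x_p(0)+Lx_o(0)$. Hence $\|b(t)\|\to0$ as $\epsilon\to0$, uniformly on each interval $[0,\tau]$.

We now show that the order cannot be reduced. Fix $\tau>0$ and let $\sigma$ be the least non-zero singular value of $C_p$. Choose $h\in(0,\tau]$ so that $\|C_p\|\|e^{A_pt}-I\|\le\sigma/2$ on $[0,h]$. Consider any observer with $n_o<r$, $\cE\le\delta$ and $\|b(t)\|\le\delta$ on $[0,\tau]$. The range of $C_p$ contains a unit vector $u$ with $u^TC_o=0$. Then $u^T\tilde z=-u^Tz_p$ and $\|u^TC_p\|\ge\sigma$, so that
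\[
\delta\ge\Big\|\int_0^hu^Tz_p(t)dt\Big\|\ge h\Big(\frac\sigma2-\delta\|C_p\|\Big).
\]
This is impossible if $\delta<\delta_0:=h\sigma/(2+2h\|C_p\|)$. For such $\delta$ we must have $n_o\geq r$, and hence $n_o\ge\bar r$ because $n_o$ is even. We have proved our main result.

\begin{theorem}\label{T1}
Consider any plant (\ref{plant}) and any $\delta,\tau>0$. For all sufficiently small $\epsilon>0$, the formulas (\ref{design}), (\ref{choice1}) define an observer of order $\bar r$, with $R_o>0$, such that
\begin{equation}\label{goal}
\cE\le\delta,\qquad \|b(t)\|\le\delta\quad\mbox{for }0\le t\le\tau .
\end{equation}
If $K\equiv0$, this observer is non-disturbing. Moreover, there is a $\delta_0>0$, depending only on the plant and $\tau$, such that for $\delta<\delta_0$ no observer of order less than $\bar r$ satisfies (\ref{goal}).
\end{theorem}

\begin{remark}\label{R2}
The plants in \cite{P14,PH16,P17} all have $K\equiv0$. The observers of \cite[Theorem 2]{P14} are themselves instances of (\ref{design}). Indeed, if $R_p=0$ and $C_p\Theta_1C_p^T=0$, the choice $X=-N^{-1}\alpha C_p$ gives $XL=0$, and so $R_o=N$ and $R_c=C_p^T\alpha^T$. Theorem \ref{T1} also covers unstable plants and the case $C_p=I$, in which all plant variables are estimated.
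\end{remark}

\section{Controlling the Back-Action for All Time}\label{sec:all}
In general, the choice (\ref{choice1}) gives $A_y\neq A_p$, so the plant drifts slowly away from its free motion. We now choose $X$ and $N$ so that $A_y=A_p$ exactly. For this we use the known fact that a Hamiltonian which is linear in the momenta can impose any linear dynamics on the positions; see \cite{TC12}.

Let $n_o=2k$ with $k\ge r$. List the observer variables as $x_o=[q_o^T~p_o^T]^T$, with the $k$ positions first. This permutation does not affect any norm, and gives $\Theta_2=\left[\begin{smallmatrix}0&I\\-I&0\end{smallmatrix}\right]$. With $C$ and $D$ as in (\ref{factor}), put $\Gamma=C\Theta_1C^T$. For $\epsilon>0$ and a non-singular $F\in\rbb^{k\times k}$, use (\ref{design}) with
\begin{equation}\label{choice2}
\begin{gathered}
X=\epsilon\begin{bmatrix}C\\0\end{bmatrix},\qquad
S=\begin{bmatrix}I&\half\epsilon^2\Gamma\\0&I\end{bmatrix},\\
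N=\half S^T\begin{bmatrix}0&F^T\\F&0\end{bmatrix}S,\quad
C_o=\epsilon^{-1}[D~~0]S .
\end{gathered}
\end{equation}
Since $SX=X$, we have $C_oX=C_p$ and $X^TNX=0$. Also $L=-\epsilon[0~~\Theta_1C^T]$, so $LX=0$. Hence $M=R_p$ and $A_y=A_p$. Note that $X^TR_oX=0$ while $R_oX=NX\ne0$, so $R_o$ is indefinite.

Since $\Gamma^T=-\Gamma$,
\[
S\Theta_wS^T=S\begin{bmatrix}\epsilon^2\Gamma&I\\-I&0\end{bmatrix}S^T=\Theta_2 .
\]
Thus (\ref{split}) gives $S\dot w=\diag(F,-F^T)Sw$. The two halves of $Sw$ are
\[
\eta=q_o-\epsilon Cx_p+\half\epsilon^2\Gamma p_o
\]
and $p_o$. Here $\|\eta(0)\|^2\le1+\epsilon^2+\epsilon^4/4=(1+\half\epsilon^2)^2$. Using $x_p=y+\epsilon\Theta_1C^Tp_o$, we obtain the exact solution
\begin{align}
\tilde z(t)&=\epsilon^{-1}De^{Ft}\eta(0),\label{zt}\\
x_p(t)&=e^{A_pt}y(0)+\epsilon\Theta_1C^Te^{-F^Tt}p_o(0),\label{xt}\\
b(t)&=\epsilon\big(\Theta_1C^Te^{-F^Tt}-e^{A_pt}\Theta_1C^T\big)p_o(0).\label{bt}
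\end{align}

Two choices of $F$ are of interest. The first is
\begin{equation}\label{rot}
k=\bar r,\qquad F=\omega\diag(J,\ldots,J),\quad\omega>0 .
\end{equation}
Then $e^{Ft}$ is orthogonal, so $\|b(t)\|\le\epsilon(1+\|e^{A_pt}\|)$ for every $\omega$, while
\begin{equation}\label{E2}
\|\tilde z(t)\|\le\frac{2+\epsilon^2}{2\epsilon}\|C_p\|,\qquad
\cE\le\frac{2+\epsilon^2}{\epsilon\omega}\|C_p\| .
\end{equation}
The second is $k=r$ and $F=-\gamma I$ with $\gamma>0$. Then $\tilde z(t)=e^{-\gamma t}\tilde z(0)$. In both cases, (\ref{qnd}) applies if $K\equiv0$.

We next show that, for the plants with $A_p=0$ considered in \cite{P14}, neither the doubled order nor the indefinite Hamiltonian can be avoided. Let $A_p=0$ and consider any observer with $\sup_{t\ge0}\|b(t)\|<1$. By Lemma \ref{L1}, the bounded function $[I~~0]\Phi(t)$ has a mean $[Q_1~~Q_2]$. Since $\|Q_1-I\|<1$, the matrix $Q_1$ is invertible. The derivative of this bounded function has zero mean, so $[Q_1~~Q_2]A_a=0$. Transposing gives $R_a\Theta[Q_1~~Q_2]^T=0$. Hence $R_a\left[\begin{smallmatrix}I\\X\end{smallmatrix}\right]=0$, where now $X=\Theta_2Q_2^T(\Theta_1Q_1^T)^{-1}$. Since $R_p=0$, this yields
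\begin{equation}\label{kern}
R_cX=0,\qquad R_c=-X^TR_o,\qquad X^TR_oX=0 .
\end{equation}

If $R_a\xi=0$, then $E(t)\xi=[-C_p~~C_o]\xi$ is constant, and so it vanishes by Definition \ref{D1}. This gives $C_oX=C_p$. It also gives $\ker R_o\subset\ker C_o$, because $R_ou=0$ implies $R_cu=0$ by (\ref{kern}). Therefore $\rank R_oX\ge\rank C_oX=r$. It follows that the range of $X$ has an image of dimension at least $r$ in $\rbb^{n_o}/\ker R_o$. By (\ref{kern}), the non-degenerate quadratic form induced by $R_o$ vanishes on this image. Hence $R_o$ has at least $r$ positive and $r$ negative eigenvalues, and $n_o\ge2r$.

Suppose that $n_o=2r$, so that $\det R_o$ has the sign $(-1)^r$. By (\ref{aug}) and (\ref{kern}), the vector $w=x_o-Xx_p$ satisfies
\[
\dot w=Gw,\qquad \tilde z=C_ow,\qquad \dot x_p=2\Theta_1R_cw,
\]
where $G=2(\Theta_2+X\Theta_1X^T)R_o$. Thus $C_ow$ and $R_cw$ both have zero mean. Now $R_c$ has rank at least $r$, and $C_o$ has rank $r$ on the range of $X$, which lies in $\ker R_c$. Hence $\left[\begin{smallmatrix}C_o\\R_c\end{smallmatrix}\right]$ has full column rank $2r$, and $w$ has zero mean. As $[-X~~I]$ has full row rank, $e^{Gt}$ has zero mean. So $G$ has no real eigenvalue in $[0,\infty)$, which gives $\det G=\det(-G)>0$. A real skew-symmetric matrix has a non-negative determinant, and therefore $\det R_o>0$. Thus $n_o=2r$ is possible only for even $r$, and $n_o\ge2\bar r$ in all cases. We collect these results as follows.

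\begin{theorem}\label{T2}
Consider any plant (\ref{plant}) and any $\epsilon>0$.

(a) For every $\delta>0$, there is an observer of order $2\bar r$ with $\cE\le\delta$ and
\[
\|b(t)\|\le\epsilon\big(1+\|e^{A_pt}\|\big)\quad\mbox{for all }t\ge0 .
\]

(b) For every $\gamma>0$, there is an observer of order $2r$ such that, for all $t\ge0$,
\[
\tilde z(t)=e^{-\gamma t}\tilde z(0),\quad
\|b(t)\|\le\epsilon\big(e^{\gamma t}+\|e^{A_pt}\|\big).
\]
The observers in (a) and (b) have indefinite $R_o$, and they are non-disturbing if $K\equiv0$.

(c) If $A_p=0$, every observer with $\sup_{t\ge0}\|b(t)\|<1$ has order at least $2\bar r$, and its matrix $R_o$ has at least $r$ negative eigenvalues.
\end{theorem}

\begin{remark}\label{R3}
The factor $1/\epsilon$ in the instantaneous error (\ref{zt}) is unavoidable. For any observer, (\ref{symp}) and (\ref{EB}) give
\[
E(t)\Theta B(t)^T=-C_p\Theta_1-E(t)\Theta[e^{A_pt}~~0]^T .
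\]
Integrate over $[0,\tau]$. Integration by parts, using the primitive $-\int_t^\tau E$, bounds the integral of the last term by $\cE e^{\|A_p\|\tau}$. Hence
\[
\max_{[0,\tau]}\|\tilde z\|\,\max_{[0,\tau]}\|b\|\ \ge\ \|C_p\|-\frac{\cE e^{\|A_p\|\tau}}{\tau}.
\]
If $\|e^{A_pt}\|\le1$, the observer in (a) makes the left side at most $(2+\epsilon^2)\|C_p\|$. Thus, as $\epsilon$ and $\cE$ tend to zero, it is optimal to within a factor of two. Note also that the averages in Definition \ref{D1} are averages of operators in a closed system. Our results do not provide a joint measurement of non-commuting variables.
\end{remark}

\begin{remark}
A closed linear quantum system cannot be asymptotically stable, and this motivated the use of time averages in \cite{P14}. Part (b) shows that the error can nevertheless decay exponentially. The commutation relations are preserved because $p_o$ grows at the same rate.
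\end{remark}

\section{Disturbance of the Estimated Variables}
We now determine how small the output disturbance $\cD$ can be made. The answer depends only on $K$, through the following conditions:
\begin{itemize}
\item[] (K1) $K\equiv0$;
\item[] (K2) $K$ has zero mean;
\item[] (K3) $K$ is bounded;
\item[] (K4) $K$ has no term $t^le^{i\nu t}$ with $l\ge1$ and $\nu\in\rbb$.
\end{itemize}
By Lemma \ref{L1} and (\ref{Ksym}), each condition implies the next.

We begin with necessity. For any observer and all $t\in\rbb$, (\ref{EB}) gives
\[
[C_pe^{A_pt}~~0]=[0~~C_o]\Phi(t)-E(t)-C_pB(t).
\]
Multiply on the right by $\Theta[C_p~~0]^T$. Since $\Phi(t)\Theta=\Theta\Phi(-t)^T$ and $\Theta$ is block diagonal,
\[
[0~~C_o]\Phi(t)\Theta[C_p~~0]^T=[0~~C_o]\Theta\big(C_pB(-t)\big)^T .
\]
We obtain the identity
\begin{equation}\label{key}
K(t)=f(t)+g(-t),
\end{equation}
where
\begin{align*}
f(t)&=-\big(E(t)+C_pB(t)\big)\Theta[C_p~~0]^T,\\
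g(t)&=[0~~C_o]\Theta\big(C_pB(t)\big)^T .
\end{align*}

If $\cD=0$, then $C_pB$ vanishes on $\rbb$ by analyticity, and so $K(t)=-E(t)\Theta[C_p~~0]^T$. Hence (K2) holds, and $\|\int_0^tK\|\le\cE\|C_p\|$ for $t\geq0$. Thus, if there are non-disturbing observers with arbitrarily small $\cE$, then (K1) holds. If there is a non-disturbing observer with $\tilde z(t)\to0$, then $K(t)\to0$. Lemma \ref{L1} then gives $K=K_-$, and (\ref{Ksym}) again forces (K1).

Now suppose only that $\cD<\infty$. By Lemma \ref{L1}, $E$ is bounded on $[0,\infty)$, and hence so are $f$ and $g$. Neither of them contains a term $t^le^{i\nu t}$ with $l\ge1$, so (\ref{key}) gives (K4). Moreover, $g(-t)$ has no term with ${\rm Re}\,\lambda<0$, so $f_-=K_-$. For $h>0$, the exponential polynomial $\phi(t)=\int_t^{t+h}f$ is bounded by $(\cE+h\cD)\|C_p\|$ on $[0,\infty)$, and $\phi_-(t)=\int_t^{t+h}K_-$. Lemma \ref{L1}(a) gives the same bound for $\phi-\phi_-$. Setting $t=0$, we find
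\[
\Big\|\int_0^hK_-(t)dt\Big\|\le2(\cE+h\cD)\|C_p\| .
\]
If $\cE$ and $\cD$ can be made arbitrarily small together, it follows that $K_-\equiv0$. By (\ref{Ksym}), $K$ then has no term with ${\rm Re}\,\lambda>0$ either. Together with (K4), this gives (K3).

We turn to sufficiency. The case (K1) is covered by Theorems \ref{T1} and \ref{T2}(b). Suppose that (K3) holds, and use the observer (\ref{choice2}), (\ref{rot}). Write $C^T=C_p^TZ$. By (\ref{bt}),
\[
C_pb(t)=\epsilon\big(K(0)Ze^{-F^Tt}-K(t)Z\big)p_o(0),
\]
so $\cD\le2\epsilon\|Z\|\sup\|K\|$. Choosing $\epsilon$ small and then $\omega$ large makes both $\cD$ and $\cE$ as small as desired.

Suppose next that (K4) holds. Let $\Pi$ and $\Pi'$ be the spectral projections of $A_p$ for ${\rm Re}\,\lambda\ge0$ and ${\rm Re}\,\lambda\le0$ respectively. By (\ref{symp}), $\Theta_1\Pi^T=\Pi'\Theta_1$. If $C_p\Pi=0$, we take $R_c=0$ and $C_o=0$. Otherwise, we apply (\ref{choice2}), (\ref{rot}) with $C_p\Pi$ in place of $C_p$. Then $z_o-C_p\Pi x_p$ has zero mean. By (\ref{xt}), so does $C_p(I-\Pi)x_p$, and therefore we have an observer for $z_p$. In this case $C^T=\Pi^TC_p^TZ$ for some $Z$, and
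\[
C_pe^{A_pt}\Theta_1C^T=\big(C_pe^{A_pt}\Pi'\Theta_1C_p^T\big)Z .
\]
The factor in parentheses is the sum of the terms of $K$ with ${\rm Re}\,\lambda\le0$. By (K4), it is bounded on $[0,\infty)$. Hence (\ref{bt}) gives $\cD=O(\epsilon)$.

Finally, suppose that (K2) holds. By Lemma \ref{L1} and (\ref{Ksym}), $K$ is a trigonometric sum with no constant term. Let the rows of $V$ be a basis for the span of the rows of $C_pA_p^j$, $j\ge0$. Then $VA_p=A_vV$ and $C_p=C_vV$ for an observable pair $(C_v,A_v)$. We choose the basis so that the skew-symmetric matrix $\Omega=V\Theta_1V^T$ equals $\diag(0,\Omega_2)$ with $\Omega_2$ non-singular. Either block may be absent. Partition accordingly:
\[
V=\begin{bmatrix}V_1\\V_2\end{bmatrix},\quad
A_v=\begin{bmatrix}A_{11}&A_{12}\\A_{21}&A_{22}\end{bmatrix},\quad
C_v=[C_1~~C_2].
\]
By (\ref{symp}), $A_v\Omega+\Omega A_v^T=0$. Hence $A_{12}=0$ and $\Omega_2A_{22}^T=-A_{22}\Omega_2$. It follows that $(C_2,A_{22})$ is observable and that
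\[
K(t)=C_2e^{A_{22}t}\Omega_2C_2^T .
\]
Let $\mathcal O$ be the observability matrix of $(C_2,A_{22})$. The blocks of $\mathcal Oe^{A_{22}t}\Omega_2\mathcal O^T$ are the derivatives $(-1)^lK^{(j+l)}(t)$, $j,l\geq0$. As $\mathcal O$ has full column rank, $e^{A_{22}t}$ is also a trigonometric sum with no constant term. So $A_{22}$ is diagonalizable with non-zero imaginary eigenvalues. After a change of the basis $V_2$, we may assume that $A_{22}=2\diag(\nu_1J,\nu_2J,\ldots)$ with all $\nu_j>0$.

Write $v=Vx_p$, with parts $v_1$ and $v_2$. If $v_1$ has odd dimension, let $P$ be the matrix which inserts one zero entry between $v_1$ and $v_2$. Otherwise let $P=I$. Take $n_o$ to be the dimension of $Pv$, which is even and at most $n_p$, and define
\begin{gather*}
R_o=\diag(I,\nu_1I_2,\nu_2I_2,\ldots)>0,\quad A_o=2\Theta_2R_o,\\
2\Theta_2R_c^T=(PA_v-A_oP)V,\qquad C_o=C_vP^T .
\end{gather*}
The second block column of $PA_v-A_oP$ is zero, so the rows of $R_c^T$ are combinations of the rows of $V_1$. Since $V\Theta_1V_1^T=0$, we get $V\Theta_1R_c=0$. Thus $\dot v=A_vv$ also holds in the coupled system, and $\cD=0$. Furthermore,
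\[
\frac{d}{dt}(x_o-Pv)=A_o(x_o-Pv),\quad \tilde z=C_o(x_o-Pv),
\]
and $e^{A_ot}$ has zero mean. This is therefore a non-disturbing observer, and the proof of the following theorem is complete.

\begin{theorem}\label{T3}
Consider any plant (\ref{plant}), with $K$ given by (\ref{K}).

(a) There are non-disturbing observers with arbitrarily small $\cE$ if and only if (K1) holds. The same condition is necessary and sufficient for the existence of a non-disturbing observer with $\tilde z(t)\to0$.

(b) There is a non-disturbing observer if and only if (K2) holds. It can then be chosen with $R_o>0$ and $n_o\le n_p$.

(c) There are observers with $\cE$ and $\cD$ simultaneously arbitrarily small if and only if (K3) holds.

(d) There is an observer with $\cD<\infty$ if and only if (K4) holds. In that case, $\cD$ can be made arbitrarily small.
\end{theorem}

\section{Quantum Observers for One Mode Plants}
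We first take the one mode plant of \cite{P14}, with $R_p=0$, but estimate both its position and its momentum. Thus $C_p=I$, and we may take $C=D=I$ and $\Gamma=J$. The design (\ref{choice2}), (\ref{rot}) gives a two mode observer with total Hamiltonian and output
\begin{gather*}
\mathcal H_a=\frac\omega2p_o^TJ(q_o-\epsilon x_p)-\frac{\omega\epsilon^2}{4}p_o^Tp_o,\\
z_o=\epsilon^{-1}q_o+\half\epsilon Jp_o .
\end{gather*}
The equations of motion are
\begin{gather*}
\dot x_p=-\omega\epsilon p_o,\qquad \dot p_o=\omega Jp_o,\\
\dot q_o=\omega J(q_o-\epsilon x_p)-\omega\epsilon^2p_o,
\end{gather*}
and their solution gives
\begin{align*}
x_p(t)&=x_p(0)+\epsilon J(e^{\omega Jt}-I)p_o(0),\\
z_o(t)&=x_p(t)+e^{\omega Jt}\big(z_o(0)-x_p(0)\big).
\end{align*}
Over any interval of length $2\pi/\omega$, the vectors $z_o$ and $x_p$ have exactly the same average, $x_p(0)-\epsilon Jp_o(0)$. For $\epsilon=10^{-2}$ and $\omega=10^4$, we have $\|x_p(t)-x_p(0)\|\le0.02$ for all $t$ and $\cE<0.021$, while the instantaneous error has norm close to $100$. By Theorem \ref{T2}(c), no one mode observer and no positive definite observer keeps the back-action this small for all time.

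The following one mode plants show that the four conditions in Theorem \ref{T3} are distinct, and that all four can fail. The last column lists the strongest condition which holds.
\begin{center}
\begin{tabular}{cccc}
\hline
$R_p$ & $C_p$ & $K(t)$ & Condition\\
\hline
$0$ & $[1~0]$ & $0$ & (K1)\\
$I$ & $[1~0]$ & $-\sin2t$ & (K2)\\
$0$ & $I$ & $J$ & (K3)\\
$\diag(-1,1)$ & $[1~0]$ & $-\sinh2t$ & (K4)\\
$\diag(0,1)$ & $[1~0]$ & $-2t$ & none\\
\hline
\end{tabular}
\end{center}
The first row is the example of \cite{P14}. In the second row, the position of a harmonic oscillator can be estimated with $\cE$ and $\cD$ both arbitrarily small, but $\cE$ is bounded away from zero when $\cD=0$. The last row is a free particle. Theorem \ref{T1} applies to it, but every observer of its position disturbs that position by an amount which is unbounded in time.

\section{Conclusions}
We have shown that a direct coupling observer with a positive definite Hamiltonian exists for every closed linear quantum plant and every linear output. We found the least order at which the integrated error and the finite horizon back-action can both be made arbitrarily small. We also showed that the two-time commutator of the output decides whether its disturbance can be made zero or uniformly small. The accurate designs use large observer frequencies and gains, and assume that $R_p$ is known exactly. It would be useful to study the accuracy attainable with bounded coupling strength, and the effects of plant uncertainty and of losses.

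\end{document}
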